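# A Short Convergence Proof for Value Improved Generalized Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor Critic algorithms are often analyzed through Generalized Policy Iteration (GPI), which alternates partial evaluation with a *greedification operator*. Oren et al. (2025) showed that GPI and its Value-Improved extension converge in finite-horizon MDPs, in the limit for one class of operators and in finitely many iterations for another. Their proof has four stages and three induction hypotheses. We replace it with one induction on the critic alone, driven by one two-sided inequality, which covers both algorithms, both classes and any number of evaluation steps. Like the original proof, ours needs the actor's update at a time step to be unaffected by earlier time steps. We state this convention explicitly and show that three of the theorem's four cases are false if it is simply dropped. For the fourth case we give a second short proof, by monotonicity, which does without it.

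## 1 Introduction

Reinforcement Learning (RL) agents search for policies with high expected return. Actor Critic (AC) methods do so by maintaining a critic, which estimates action values, and an actor, which a *greedification operator* moves towards the actions that the critic prefers. Neither update is run to completion, so each component learns from another that is still changing.

Oren et al. (2025) study this interaction for general operators, and allow the critic to evaluate a policy greedier than the actor. They identify two sufficient conditions on the actor's operator, *lower-bounded* and *limit-sufficient* greedification. Their main result, Theorem 3 together with its strengthening in Corollary 2, is that either condition gives convergence to optimality in finite-horizon problems.

The original proof is a backward induction that tracks the errors of both actor and critic. It is first carried out for one Bellman backup per iteration. It is then extended to $k$ backups with a second hypothesis, to a separately improved evaluated policy, and to lower-bounded operators with a third hypothesis.

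To avoid these extensions, we index the critic by single backups and track only whether it converges. One inequality then handles the evaluated policy and the intermediate backups together. The argument uses only rules for limits that also hold for eventually constant sequences, so it proves finite convergence at the same time.

Our first result is this proof (Theorem 1). It contains one hypothesis that the original uses without stating: the operator can be applied to the later time steps on their own. We then settle each case of the theorem for operators without this property, three by counterexample (Theorem 2) and one by a different short proof (Theorem 3). No result of Oren et al. (2025) is used.

## 2 Background

We consider a Markov Decision Process (MDP) with a finite or countable set $\mathcal S$ of non-terminal states, a finite action set $\mathcal A$, bounded mean rewards $r(s,a)$, a discount $0<\gamma\le1$ and a horizon $H$. Every state carries its time, which lies in $\{0,\dots,H-1\}$. Each transition advances time by one, and the episode ends at time $H$. Let $\mathcal S_t$ be the set of states with time **at least** $t$, so that
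$$\emptyset=\mathcal S_H\subseteq\mathcal S_{H-1}\subseteq\dots\subseteq\mathcal S_0=\mathcal S .$$

Let $\Pi$ be the set of stochastic policies and $\mathcal Q$ the set of bounded functions on $\mathcal S\times\mathcal A$, with supremum norm $\|\cdot\|$. For such functions, "on $\mathcal S_t$" means on $\mathcal S_t\times\mathcal A$. We write
$$(\pi\cdot q)(s)=\sum_a\pi(a|s)q(s,a),\qquad (Pv)(s,a)=\sum_{s'\in\mathcal S}P(s'|s,a)v(s'),\qquad \mathcal T^\pi q=r+\gamma P(\pi\cdot q).$$

The values of $Pv$ on $\mathcal S_{t-1}$ depend only on those of $v$ on $\mathcal S_t$. In particular, if $q$ vanishes on $\mathcal S_t$, then $\gamma P(\pi\cdot q)$ vanishes on $\mathcal S_{t-1}$. Hence, even when the policies differ from one map to the next,
$$\text{a composition of } H \text{ maps of the form } q\mapsto\gamma P(\pi\cdot q)\text{ is zero.}\tag{1}$$

As usual, $Q^\pi$ is the unique solution of $q=\mathcal T^\pi q$, and $Q^*$ is the unique solution of $q=r+\gamma P\max_a q$. The state values are $V^\pi=\pi\cdot Q^\pi$ and $V^*=\max_aQ^*$.

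**Greedification operators.** A policy $\pi$ is *greedy* for $q$ at $s$ if $(\pi\cdot q)(s)=\max_aq(s,a)$. The next three notions are due to Oren et al. (2025).

**Definition 1 (Greedification Operator).** An operator $\mathcal I:\Pi\times\mathcal Q\to\Pi$ is *non-detriment* if $\mathcal I(\pi,q)\cdot q\ge\pi\cdot q$ for all $\pi$ and $q$. It is a *greedification operator* if, in addition, the inequality is strict at some state whenever $\pi$ is not greedy everywhere.

**Definition 2 (Lower-Bounded Greedification).** A greedification operator is *lower-bounded* if every $q\in\mathcal Q$ admits an $\epsilon(q)>0$ such that, for all $\pi$ and $s$, either $\mathcal I(\pi,q)$ is greedy for $q$ at $s$, or
$$(\mathcal I(\pi,q)\cdot q)(s)>(\pi\cdot q)(s)+\epsilon(q).$$

The original definition asks for the same alternative to hold at all states, and therefore implies this one.

**Definition 3 (Limit-Sufficient Greedification).** A greedification operator is *limit-sufficient* if, whenever $q_n\to q$ in $\mathcal Q$ and $\pi_{n+1}=\mathcal I(\pi_n,q_{n+1})$, we have $\pi_n\cdot q_n\to\max_aq$. Limits are pointwise.

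An operator is *sufficient* if it satisfies Definition 2 or Definition 3.

**Generalized Policy Iteration.** Value-Improved GPI starts from any $\pi_0\in\Pi$ and $q_0\in\mathcal Q$, fixes $k\ge1$, and iterates
$$\mu_n=\mathcal I_2(\pi_n,q_n),\qquad q_{n+1}=(\mathcal T^{\mu_n})^kq_n,\qquad \pi_{n+1}=\mathcal I_1(\pi_n,q_{n+1}).\tag{2}$$
Here $\pi_n$ is the acting policy and $\mu_n$ is the evaluated policy. This is Algorithm 2 of Oren et al. (2025). Their Algorithm 1, plain GPI, is the case $\mathcal I_2(\pi,q)=\pi$. As in their proof, we omit the stopping test and study the infinite sequence of iterates.

## 3 Convergence of Value Improved Generalized Policy Iteration

Definitions 2 and 3 concern a critic that is fixed, or convergent, at *all* states. A backward induction must use them when only the later time steps are known to have settled. The original proof does so in its base case and in Step 2 of its inductive step (Oren et al., 2025, Appendices A.9 and A.12). The following property justifies this use.

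**Definition 4 (Forward-Looking Operator).** An operator $\mathcal I$ is *forward-looking* if, for every $t$, the restriction of $\mathcal I(\pi,q)$ to $\mathcal S_t$ is determined by the restrictions of $\pi$ and $q$ to $\mathcal S_t$.

**Intuition.** The update may read the present and the future, but not the past. Any rule that computes the new $\pi(s)$ from $\pi(s)$ and $q(s,\cdot)$ qualifies. This includes the greedy, Gumbel MuZero and Best-of-N operators as formulated by Oren et al. (2025). Rules that also look ahead from $s$ qualify as well.

**Theorem 1 (Convergence of GPI and Value-Improved GPI).** *Let $\mathcal I_1$ be a forward-looking sufficient operator and let $\mathcal I_2$ be any non-detriment operator. For all $k\ge1$, $\pi_0$ and $q_0$, the iterates (2) satisfy*
$$q_n\to Q^*\qquad\text{and}\qquad\pi_n\cdot q_n\to V^*.$$
*If $\mathcal I_1$ is lower-bounded, both sequences equal their limits on all of $\mathcal S$ after finitely many iterations.*

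**Proof sketch.** Let $f_m$ be the critic after $m$ single backups, and let $n=\lfloor m/k\rfloor$ be the current iteration. The next backup bootstraps from $\mu_n\cdot f_m$, and
$$\pi_n\cdot q_n+\mu_n\cdot(f_m-q_n)\;\le\;\mu_n\cdot f_m\;\le\;\max_af_m .$$
If $f_m\to Q^*$ on $\mathcal S_t$, sufficiency makes both ends tend to $V^*$ there. Thus $f_m\to Q^*$ on $\mathcal S_{t-1}$. The complete proof is in Appendix A.1.

**Why is one induction enough?** The operator $\mathcal I_2$ promises something only about $q_n$, while its output is also applied to $k-1$ further critics. The term $\mu_n\cdot(f_m-q_n)$ accounts for this exactly. It vanishes without further argument, because $f_m$ and $q_n$ belong to the same convergent sequence. The hypothesis therefore needs no clause about either policy and no inner index for $k$, and its base case is empty. The two classes of operators need separate arguments only for the term $\pi_n\cdot q_n$.

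Theorem 1 is convergence in the sense of the original proof. It also controls the true value of the actor, and its proof gives an explicit iteration count (see Appendix A.2).

**Corollary 1.** *Under the assumptions of Theorem 1, $V^{\pi_n}\to V^*$. If $\mathcal I_1$ is lower-bounded, then $q_n=Q^*$ and $\pi_n$ is optimal for all $n\ge HL$, where $L=\lfloor2\|Q^*\|/\epsilon(Q^*)\rfloor+1$.*

## 4 Generalized Policy Iteration with Unrestricted Operators

The original theorem has four cases, given by two algorithms and two classes of operators. Since its statement does not mention Definition 4, we ask which cases hold for arbitrary sufficient operators. Three of them do not.

**Theorem 2 (Sufficiency alone is not enough).** *There is a deterministic MDP with two non-terminal states, two actions and $H=2$ in which, for every $k\ge1$, each of the following can keep $V^{\pi_n}$ bounded away from $V^*$:*

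*(a) GPI with a lower-bounded operator;*

*(b) Value-Improved GPI with operators $\mathcal I_1,\mathcal I_2$ that are each both lower-bounded and limit-sufficient.*

**Proof sketch.** The actor makes summable improvements for as long as the critic at the first state follows a prescribed sequence, and becomes greedy otherwise. That sequence never repeats, and in (b) it does not converge, so the relevant definitions permit this behavior. The algorithm itself generates the sequence. See Appendix A.3.

The remaining case holds without restriction, and needs only one application of Definition 3.

**Theorem 3 (Convergence of GPI by monotonicity).** *For GPI with any limit-sufficient operator, and all $k\ge1$, $\pi_0$ and $q_0$, we have $q_n\to Q^*$ and $\pi_n\cdot q_n\to V^*$.*

**Proof sketch.** The critic can decrease only if it decreased at a successor state one backup earlier. After $H$ backups it is therefore non-decreasing, and so it converges. Limit-sufficiency makes the limit solve the Bellman optimality equation. See Appendix A.4.

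## 5 Related Work

The closest work is that of Oren et al. (2025), to whom the convergence theorem is due. We keep three of their ideas: induction from the terminal states, bounding a greedified policy between its input and the greedy policy, and counting improvements of size $\epsilon$. Our contribution to Theorem 1 is the hypothesis and inequality that make their successive extensions unnecessary. We know of no other proof of the theorem. The follow-up by Oren et al. (2026) reuses the original induction to treat vanishing evaluation noise.

Backward induction is an established tool for learning in acyclic MDPs. Wang et al. (2022) use it for Monte Carlo Exploring Starts, and Lubars et al. (2021) for optimistic policy iteration. The latter also state their hypothesis for the values alone. Both works consider greedy improvement with sampled returns.

The monotonicity behind Theorem 3 is classical for modified and asynchronous policy iteration, where it is obtained from a condition on the initial values (Puterman and Shin, 1978; Williams and Baird, 1993). The idea that a violation of this condition fades away appears in Tsitsiklis (2002), in the Bellman residual recursion of Scherrer et al. (2012), and in the analysis of policy mirror descent by Chen et al. (2026). We use the same recursion, which in a finite horizon removes the violation after $H$ backups, and combine it with limit-sufficiency.

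## 6 Conclusions

We have shown that the convergence of GPI and Value-Improved GPI follows from one induction on the sequence of single backups, for both classes of sufficient operators. The proof applies to countable state spaces and arbitrary non-detriment value improvement, and it bounds the number of iterations in the lower-bounded case. We have also made explicit the assumption about the operator on which backward induction relies. Of the four cases of the theorem, only plain GPI with a limit-sufficient operator remains valid when that assumption is dropped.

## A Proofs

### A.1 Theorem 1: GPI and Value-Improved GPI converge

#### A.1.1 Notation

Let $f_m$ be the critic after $m$ single backups. When $m$ and $n$ occur together, $n=\lfloor m/k\rfloor$. Thus
$$f_{nk}=q_n,\qquad f_{m+1}=r+\gamma P(\mu_n\cdot f_m).\tag{3}$$
Unrolling (3) and using (1) gives $\|f_m\|\le H\|r\|+\|q_0\|$.

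In the limit-sufficient case, "$\to$" means pointwise convergence. In the lower-bounded case, it means that from some index on, the sequence equals its limit on the whole set in question. Under either meaning:

- limits respect sums, maxima over $\mathcal A$ and squeezing;
- a sequence that tends to zero still does so after averaging under arbitrary policies, since $\mathcal A$ is finite;
- if $v_m\to v$ on $\mathcal S_t$ and the $v_m$ are uniformly bounded, then $Pv_m\to Pv$ on $\mathcal S_{t-1}$ (for pointwise limits, by dominated convergence).

#### A.1.2 Complete proof

We show that $f_m\to Q^*$ on $\mathcal S_t$ for $t=H,\dots,0$. For $t=H$ there is nothing to prove. Assume the claim for $t$. In particular, $q_n\to Q^*$ on $\mathcal S_t$.

*Step 1: $\pi_n\cdot q_n\to V^*$ on $\mathcal S_t$.* Let $q'_n$ equal $q_n$ on $\mathcal S_t$ and $Q^*$ elsewhere, so that $q'_n\to Q^*$ on $\mathcal S$. Put $\pi'_0=\pi_0$ and $\pi'_{n+1}=\mathcal I_1(\pi'_n,q'_{n+1})$. Since $\mathcal I_1$ is forward-looking, $\pi'_n=\pi_n$ on $\mathcal S_t$. It is therefore enough to show $\pi'_n\cdot q'_n\to V^*$.

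For a limit-sufficient operator, this is Definition 3. For a lower-bounded operator, eventually $q'_n=Q^*$. From then on, each update either makes the policy greedy at $s$, after which non-detriment keeps it so, or raises $(\pi'_n\cdot Q^*)(s)$ by more than $\epsilon(Q^*)$. The latter can happen at most $2\|Q^*\|/\epsilon(Q^*)$ times, a bound independent of $s$.

*Step 2: if $t\ge1$, the claim holds for $t-1$.* Non-detriment of $\mathcal I_2$ says that $\pi_n\cdot q_n\le\mu_n\cdot q_n$. Hence
$$\pi_n\cdot q_n+\mu_n\cdot(f_m-q_n)\;\le\;\mu_n\cdot f_m\;\le\;\max_af_m.\tag{4}$$
On $\mathcal S_t$, both $f_m$ and $q_n$ tend to $Q^*$. With Step 1, both ends of (4) tend to $V^*$ there, and so does the middle. By (3), $f_{m+1}\to r+\gamma PV^*=Q^*$ on $\mathcal S_{t-1}$.

At $t=0$, the claim and Step 1 are the two assertions of the theorem. ∎

#### A.1.3 Other readings of the definitions

The same proof covers the following variants.

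- If Definitions 2 and 3 are assumed for each time step separately, Step 1 applies directly to $(\pi_n,q_n)$, and Definition 4 is not needed.
- If both limits in Definition 3 are uniform, read "$\to$" as uniform convergence.
- If $\mathcal S$ is finite and a non-greedy output is only required to gain $\epsilon(q)$ at *some* state, count the increases of $\sum_s(\pi'_n\cdot Q^*)(s)$ in Step 1.
- Definition 3 is used only for sequences that start at the given $\pi_0$. It may therefore be restricted to full-support starting policies, as in Corollary 1 of Oren et al. (2025).

### A.2 Corollary 1: the acting policy becomes optimal

*Proof.* Theorem 1 gives $V^*-\pi_n\cdot Q^*\to0$. The Bellman equations give
$$Q^*-Q^{\pi_n}=\gamma P(V^*-\pi_n\cdot Q^*)+\gamma P\big(\pi_n\cdot(Q^*-Q^{\pi_n})\big).$$
By (1), unrolling this identity expresses $Q^*-Q^{\pi_n}$ as a sum of $H$ terms. Each tends to zero by the rules in A.1.1. Thus $V^{\pi_n}=\pi_n\cdot Q^{\pi_n}\to V^*$.

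Now let $\mathcal I_1$ be lower-bounded. Suppose that $f_m=Q^*$ on $\mathcal S_t$ for all $m\ge Nk$, where $N\ge1$. The $L$ updates that produce $\pi_N,\dots,\pi_{N+L-1}$ all see $Q^*$ on $\mathcal S_t$. By the count in Step 1, $\pi_n$ is greedy for $Q^*$ there for all $n\ge N+L-1$. If $t\ge1$, then (3) and (4) give $f_m=Q^*$ on $\mathcal S_{t-1}$ for all $m\ge(N+L)k$.

For $t=H-1$ we can take $N=1$, so for $t=0$ we can take $N=1+(H-1)L$. Hence, for $n\ge HL$, we have $q_n=Q^*$ and $\pi_n$ is greedy for $Q^*$ everywhere. ∎

### A.3 Theorem 2: sufficiency alone is not enough

*Proof.* Take a state $x$ at time $0$, a state $y$ at time $1$, actions $\{0,1\}$ and $\gamma=1$. Both actions lead from $x$ to $y$, and $r(s,a)=a$. Let $[p]$ be the policy that plays action $1$ with probability $p$ at both states. Define
$$q^{(c)}(x,a)=a+c,\qquad q^{(c)}(y,a)=a.$$
Then $\mathcal T^{[p]}q^{(c)}=q^{(p)}$. Against any $q^{(c)}$, replacing $[p]$ by $[p']$ gains $p'-p$ at both states.

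*Step 1: the operators.* Let $p_n=\frac14-2^{-n-3}$. For (a), let $c_n=p_n$. For (b), let $c_n=p_n+\frac14$ for even $n$ and $c_n=p_n+\frac12$ for odd $n$. Put $q_0=q^{(0)}$ and $q_{n+1}=q^{(c_n)}$. These critics are pairwise distinct, and in (b) they do not converge. Set
$$\mathcal I_1([p_n],q_{n+1})=[p_{n+1}],\qquad\text{and, in (b),}\qquad\mathcal I_2([p_n],q_n)=[c_n].$$
Call these inputs *exceptional*. On all other inputs, these operators return a deterministic greedy policy. In (a), $\mathcal I_2(\pi,q)=\pi$.

Started from $([p_0],q_0)$, iteration (2) produces $\mu_n=[c_n]$, the critics $q_n$ above, and $\pi_n=[p_n]$. Therefore $V^{\pi_n}(x)=2p_n<\frac12$ for all $n$, while $V^*(x)=2$.

*Step 2: $\mathcal I_1$ and, in (b), $\mathcal I_2$ are lower-bounded.* Each exceptional input gives a positive gain at both states, and every other output is greedy everywhere. So these are greedification operators. A given $q$ occurs in at most one exceptional input of each operator. Take $\epsilon(q)$ to be half the corresponding gain, or $1$ if there is none. This verifies Definition 2, including its original, stronger form.

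*Step 3: in (b), both operators are limit-sufficient.* Iterate either operator along a convergent sequence of critics. After one non-exceptional input the policy is deterministic. No $[p_n]$ is deterministic, so all later inputs are non-exceptional and all later outputs are greedy. This gives the limit in Definition 3.

It remains to see that some input is non-exceptional. For $\mathcal I_1$, the critics would otherwise form a tail of the non-convergent sequence $(q_n)$. For $\mathcal I_2$, two consecutive inputs cannot both be exceptional, because $c_n>\frac14>p_j$ for all $n$ and $j$. ∎

### A.4 Theorem 3: GPI converges for every limit-sufficient operator

*Proof.* Let $f_m$ be as in (3), and let $\sigma_m=\pi_{\lfloor m/k\rfloor}$, so that $f_{m+1}=r+\gamma P(\sigma_m\cdot f_m)$. For $m\ge1$, either $\sigma_m=\sigma_{m-1}$ or $\sigma_m=\mathcal I_1(\sigma_{m-1},f_m)$. In both cases $\sigma_m\cdot f_m\ge\sigma_{m-1}\cdot f_m$, and so
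$$f_{m+1}-f_m\;\ge\;\gamma P\big(\sigma_{m-1}\cdot(f_m-f_{m-1})\big).$$
The map on the right preserves order. Applying the inequality $H$ times and using (1) gives $f_{m+1}\ge f_m$ for $m\ge H$.

The sequence $f_m$ is uniformly bounded, so it converges pointwise to some $f\in\mathcal Q$. Then $q_n\to f$, and Definition 3 gives $\pi_n\cdot q_n\to\max_af$. Taking limits in $f_{nk+1}=r+\gamma P(\pi_n\cdot q_n)$ yields $f=r+\gamma P\max_af$. Hence $f=Q^*$ and $\max_af=V^*$. ∎
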